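# Lower bounds for the myopic algorithm and the L-shaped method on random two-stage stochastic matching problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kong and Schaefer gave a factor $\frac12$ algorithm for two-stage stochastic maximum-weight matching and compared it with the L-shaped method on bipartite instances with normal weights. We determine how far the algorithm can be improved on such instances. Consider $K_{n,n}$ with $r$ equally likely scenarios and independent, identically distributed normal weights in both stages. As $n$ and $r$ tend to infinity, the performance ratio is $1-(\kappa+o(1))/(2\ln n)$ with high probability, where $\kappa\approx0.316$ is explicit. A first-stage rule that ignores the scenarios recovers this loss to leading order. Proving optimality is much harder. Once $r$ exceeds a constant, with high probability the LP-relaxation has relative gap $\Omega(1/\ln n)$ and the L-shaped method needs $2^{\Theta(n)}$ iterations. The exponential lower bound holds for any cuts that are valid scenario by scenario, and for LP-based branch-and-bound with arbitrary first-stage disjunctions.

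*Keywords:* Stochastic programming; Matching; Benders' decomposition; Lower bounds; Probabilistic analysis

## 1. Introduction

Let $G=(V,E)$ be a graph with first-stage edge weights $c_e$ and second-stage edge weights $d^s_e$ in each of $r$ equally likely scenarios. The two-stage stochastic matching problem of Kong and Schaefer (2006) is

$$z^*=\max\Big\{cx+\frac1r\sum_{s=1}^r d^sy^s\ \Big|\ \sum_{e\in\delta(v)}(x_e+y^s_e)\le1\ \ \forall v,s;\ \ x,y^s\in\{0,1\}^E\Big\}.\tag{1}$$

Their algorithm, which we call the *myopic algorithm*, acts either only in the first stage or only in the second, whichever is better. They proved that its value $\hat z$ is at least $z^*/2$ and that this is tight. On random bipartite instances with normal weights, however, their average ratios were at least $0.954$, and the integrality gaps they measured were at most $0.3\%$. Even so, the L-shaped method (Van Slyke and Wets, 1969) exceeded one hour on four of their six large instance classes. Both methods did worst when the two stages had the same or similar distributions.

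We analyze this model on the complete bipartite graph with independent weights. For many scenarios, we find the loss of the myopic algorithm to leading order and give an equally simple algorithm that recovers it. We also show that the L-shaped method needs exponentially many iterations, however its cuts are selected. The cause is a mismatch of exponents: making a fraction $\eta$ of the vertices half available costs order $\eta^2$ in the first stage and gains order $\eta^{3/2}$ in the second.

Earlier theory for (1) concerns the worst case. Escoffier et al. (2010) proved APX-completeness and improved the factor $\frac12$ for bounded degree or a bounded number of scenarios. Pollner et al. (2025) determined the integrality gap when only one side of a bipartite graph is shared between the stages. The closest probabilistic work is by Flaxman et al. (2006), who analyzed threshold rules for the random two-stage spanning tree problem. For a single stage, Mordant and Segers (2021) found the leading term of the Gaussian assignment problem. Exponential lower bounds for branch-and-bound on random data go back to Chvátal (1980) for knapsack problems. Dey et al. (2023) obtained one for general disjunctions on perturbed cross-polytopes, which have exponentially many constraints. We know of no earlier asymptotic analysis of (1) on random instances.

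Section 2 computes the value of each stage separately. Section 3 determines the loss of the myopic algorithm. Section 4 proves the lower bounds on the integrality gap and on the L-shaped method.

## 2. The value of a single stage

Let $Z$ be standard normal and define $\beta=\beta_n$ by $\Pr(Z>\beta)=1/n$, so that $\beta^2\sim2\ln n$. Fix real constants $\mu$, $\Delta$ and $\sigma>0$.

**Instance:** The graph $K_{n,n}$ with sides $L$ and $R$, a number $r=r(n)$ of equally likely scenarios, and independent weights $c_e\sim N(\mu+\sigma\Delta/\beta,\sigma^2)$ and $d^s_e\sim N(\mu,\sigma^2)$.

Identically distributed stages correspond to $\Delta=0$. We write *w.h.p.* for "with probability tending to 1 as $n\to\infty$". From now on all weights are multiplied by $\beta/\sigma$, which changes no ratio. Then

$$c_e=b+\Delta+\xi^0_e,\qquad d^s_e=b+\xi^s_e,\qquad b=\beta(\beta+\mu/\sigma)\sim2\ln n,$$

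where the $\xi^s_e$ are independent copies of $\xi=\beta(Z-\beta)$. The usual normal tail estimate shows that $n\Pr(\xi>x)$ and $n$ times the density of $\xi$ at $x$ both tend to $e^{-x}$. The hazard rate of $Z$ at any point $x$ is at least $x$, and integrating this bound gives

$$n\Pr(\xi>x)\le e^{-x}\quad(x\ge0),\qquad n\Pr(\xi>-x)\ge e^{x/2}\quad(0\le x\le\beta^2).\tag{2}$$

**Definition 1.** For edge weights $w$ and capacities $a\in[0,1]^V$, let

$$F(w,a)=\max\Big\{wy\ \Big|\ y\ge0,\ \sum_{e\in\delta(v)}y_e\le a_v\ \ \forall v\Big\}.$$

We call $a$ *balanced* if it has the same sum on $L$ and on $R$, and we denote this sum by $|a|$. It has *type* $(m,u)$ if each side has $mn$ entries $1$, $un$ entries $\frac12$, and all other entries $0$.

Let $\mathcal X$ be the matching polytope of $K_{n,n}$. For $x\in\mathcal X$, put

$$a(x)_v=1-\sum_{e\in\delta(v)}x_e,\qquad Q_s(x)=F(d^s,a(x)),\qquad z(x)=cx+\frac1r\sum_sQ_s(x).$$

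Since the graph is bipartite, $z^*$ is the maximum of $z$ over matchings. The value $z_{LP}$ of the LP-relaxation is its maximum over $\mathcal X$.

We omit the index $s$ when only one scenario is involved. For a constant $\lambda>0$, define

$$w_e=(\xi_e+\ln\lambda)^+,\qquad Y_v=\max_{e\in\delta(v)}w_e,\qquad \bar F(a)=(b-\ln\lambda)|a|+F(w,a).$$

By (2),

$$\Pr(Y_v>x+|\ln\lambda|)\le e^{-x}\qquad(x\ge0).\tag{3}$$

**Lemma 1.** *Fix $\lambda\ge1$ and let $n$ be large. There is a random variable $\rho\in[0,bn]$ such that $0\le\bar F(a)-F(d,a)\le\rho$ for all balanced $a$, and $\Pr(\rho>9\lambda^{-1/4}n)\le e^{-2n}$.*

**Proof.** Put $\ell_e=\min\{b-\ln\lambda,\ (-\xi_e-\ln\lambda)^+\}$, so that $d_e^+=b-\ln\lambda+w_e-\ell_e$. Then $F(d,a)=F(d^+,a)\le\bar F(a)$.

For $I\subseteq L$ and $J\subseteq R$ of equal size, consider the least $\ell$-weight of a perfect matching between them. Let $\rho$ be the largest of these values. Take $y$ optimal for $F(w,a)$ and supported on edges with $w_e>0$, so that $\ell y=0$. The unused capacity is balanced, and hence is a convex combination of balanced $0$–$1$ vectors. Add to $y$ the same combination of cheapest perfect matchings. The result has total mass $|a|$ and $d^+$-weight at least $\bar F(a)-\rho$.

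If $|I|=|J|=k\ge n^{2/3}$, then by (2) each edge satisfies $\xi_e>-4\ln(2n/k)$ with probability at least $4n/k^2$. So the probability that some such pair $I,J$ spans no such edge is at most $4^ne^{-4n}\le e^{-2n}$. Outside this event, choosing edges greedily gives

$$\rho\le bn^{2/3}+\sum_{k=1}^n\Big(4\ln\frac{2n}k-\ln\lambda\Big)^+\le o(n)+8\lambda^{-1/4}n.\qquad\square$$

It follows, using Markov's inequality for the second bound, that for any $r=r(n)$,

$$\mathbb E\rho\le10\lambda^{-1/4}n\qquad\text{and w.h.p.}\qquad\frac1r\sum_s\rho_s\le10\lambda^{-1/4}n.\tag{4}$$

**Lemma 2.** *For $\lambda,\varepsilon>0$ there is $\alpha>0$ such that, for all $a$, all $r\ge1$ and large $n$,*

$$\Pr\Big(\Big|\frac1r\sum_sF(w^s,a)-\mathbb EF(w,a)\Big|>\varepsilon n\Big)\le2e^{-\alpha rn}.$$

**Proof.** Reveal the $rn$ rows of the weight matrices one at a time, and consider the Doob martingale of $\sum_sF(w^s,a)$. Setting row $v$ to zero lowers $F(w,a)$ by at most $Y_v$. The corresponding martingale difference $D$ therefore satisfies $|D|\le Y_v+\mathbb EY_v$. By (3) and $e^x\le1+x+x^2e^{|x|}$, the conditional mean of $e^{\zeta D}$ is at most $\exp(O(\zeta^2))$ for $|\zeta|\le\frac12$, with a constant depending only on $\lambda$. Chernoff's bound with a small fixed $\zeta$ gives the result. $\square$

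We compute $\mathbb EF(w,a)$ by the local method of Aldous (2001) and Gamarnik et al. (2006), and claim no novelty for the method. The case $u=0$ below is the bipartite form of Theorem 3(4) of Gamarnik et al. Truncation and the comparison of two extreme boundary conditions are also used by Wästlund (2012).

Given $m,u\ge0$ and $A\ge B\ge0$, define

$$P_1(\theta)=\big(m+u+m(A-B)\theta\big)e^{-A\theta},\qquad P_2(\theta)=me^{-A\theta},$$

$$\Psi(A,B)=\Big(\lambda\int_0^1P_1,\ \lambda\int_0^1P_2\Big),\qquad T(A,B)=(2m+u)(1-e^{-A})-m(A-B)e^{-A}.$$

Differentiation shows that

$$AP_1(\theta)+BP_2(\theta)=\frac{d}{d\theta}T(A\theta,B\theta).\tag{5}$$

Let $\operatorname{Ein}(x)=\int_0^x(1-e^{-y})\,dy/y$. Recall that $\operatorname{Ein}(x)=\ln x+\gamma+o(1)$ as $x\to\infty$, where $\gamma$ is Euler's constant.

**Lemma 3.** *Fix $\lambda>0$, and let the type of $a$ tend to $(m,u)\ne(0,0)$. Then $\Psi$ has a fixed point $(A,B)$, with $A>0$ and with $A=B$ if $u=0$, such that*

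$$\frac{\mathbb EF(w,a)}n\to(2m+u)\operatorname{Ein}(A)-m\Big(1-\frac BA\Big)(1-e^{-A})-\frac12T(A,B).\tag{6}$$

**Proof.** Delete the vertices of capacity $0$ and the edges with $w_e=0$, and double all capacities. The optimum is now $2F(w,a)$ and is attained by an integer vector $y$. The expected number of edges is $(\lambda(m+u)^2+o(1))n$.

Conditional on an edge $e$ being present, its neighborhood of any fixed depth converges in total variation to that of two independent Galton–Watson trees joined by $e$. In these trees, each vertex has a Poisson number of children with mean $\lambda(m+u)$. Capacities are $2$ or $1$ in the proportion $m:u$, and weights are exponential with mean $1$.

*The recursion.* In a finite rooted tree, let $X^i$ be the loss in optimal value caused by removing an $i$th unit of capacity from the root. Set $X^i=\infty$ if there is no such unit. By concavity, $0\le X^1\le X^2$. A child with values $(X^1,X^2)$, joined by an edge of weight $w$, makes two *offers* $w-X^1\ge w-X^2$ to its parent. Let $O^1\ge O^2$ be the two largest numbers among all offers and two zeros. The parent's values are then $(O^2,O^1)$ if its capacity is $2$, and $(O^1,\infty)$ if its capacity is $1$. This recursion reverses order. If $e$ joins the roots of two trees with values $X$ and $\tilde X$, then, barring ties,

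$$y_e=\#\{i\in\{1,2\}:w_e>X^i+\tilde X^i\}.\tag{7}$$

Suppose the depth-$j$ neighborhood of $e$ is a tree, and fix $y$ outside it. Inside, $y$ is optimal for that tree with reduced capacities at depth $j$. The values in (7) thus lie between those obtained by assigning $(0,0)$ to all vertices at depth $j$ and those obtained by assigning $(\infty,\infty)$. On the Galton–Watson tree these bounds are nested in $j$. They converge to limits $X_-\le X_+$, which the recursion interchanges.

*The two limits agree.* Describe a law of $X$ by the parameters

$$A=\lambda(m+u)\,\mathbb Ee^{-X^1},\qquad B=\lambda(m+u)\,\mathbb Ee^{-X^2}.$$

Suppose the children have this law, and let $0<\theta\le1$. The numbers of children with exactly one and exactly two offers above $-\ln\theta$ are independent Poisson variables with means $(A-B)\theta$ and $B\theta$. Hence

$$\Pr(O^1\le-\ln\theta)=e^{-A\theta},\qquad\Pr(O^2\le-\ln\theta)=(1+(A-B)\theta)e^{-A\theta}.$$

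The parent therefore satisfies

$$(m+u)\Pr(e^{-X^i}\ge\theta)=P_i(\theta),\tag{8}$$

and its parameters are $\Psi(A,B)$.

Let $(A,B)\ge(A',B')$ be the parameters of $X_-$ and $X_+$. Since $\Psi$ interchanges them, integrating (5) gives

$$\lambda T(A,B)=AA'+BB'=\lambda T(A',B').$$

On the convex set $A\ge B\ge0$ we have $\partial T/\partial A=(m+u+m(A-B))e^{-A}>0$ and $\partial T/\partial B\ge0$. Thus $A=A'$. The second component of $\Psi$ depends only on $A$, so $B=B'$ as well. Hence $X_-=X_+$ almost surely, and $(A,B)$ is a fixed point, necessarily with $A>0$. It is the limit of the iterates $\Psi^j(0,0)$, which have equal components if $u=0$.

*The value.* Let $n\to\infty$ and then $j\to\infty$ in (7). Ties have probability zero, and the weights are uniformly integrable by (2). Since $\int_x^\infty we^{-w}dw=(1+x)e^{-x}$, we obtain

$$\frac{2\,\mathbb EF(w,a)}n\to\lambda(m+u)^2\sum_{i=1}^2\mathbb E\big[(1+X^i+\tilde X^i)e^{-X^i-\tilde X^i}\big],$$

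where infinite values contribute zero. Write $1+X+\tilde X=(1+X)+(1+\tilde X)-1$, and use

$$\mathbb E[(1+X)e^{-X}]=\int_0^1(-\ln\theta)\Pr(e^{-X}\ge\theta)\,d\theta.$$

By (8), (5) and integration by parts, the limit equals

$$2\int_0^1(-\ln\theta)(AP_1+BP_2)\,d\theta-\frac{A^2+B^2}\lambda=2\int_0^1T(A\theta,B\theta)\frac{d\theta}\theta-T(A,B).$$

This is twice the right side of (6). $\square$

### 2.1. The second stage

Put $C=2\gamma-1$ and

$$\Gamma(m,u)=\Big(m+\frac u2\Big)\big(C+\ln(m+u+p)\big)-p,\qquad p=\frac{\sqrt{u^2+4mu}-u}2.\tag{9}$$

With $\Gamma(0,0)=0$, this function is continuous. Note that $\Gamma(m,0)=m(C+\ln m)$.

**Lemma 4.** *Fix $\varepsilon>0$. For any $r\ge1$ and any vector $a$ of type $(m,u)$ chosen independently of the scenarios, w.h.p.*

$$\Big|\frac1r\sum_sF(d^s,a)-b|a|-\Gamma(m,u)n\Big|\le\varepsilon n.\tag{10}$$

*There is $r_0=r_0(\varepsilon)$ such that, if $r\ge r_0$, then w.h.p. (10) holds simultaneously for all vectors of all types.*

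**Proof.** Let the type of $a$ tend to $(m,u)\neq(0,0)$. With $q=1-B/A$, the fixed point equations of Lemma 3 are

$$\frac{A^2}\lambda=(m+u)(1-e^{-A})+mq\big(1-(1+A)e^{-A}\big),\qquad(1-q)\frac{A^2}\lambda=m(1-e^{-A}).$$

As $\lambda\to\infty$, the first equation forces $A\to\infty$. Every limit point of $q$ then satisfies $mq^2+uq=u$. Thus $mq\to p$ and $A^2/\lambda\to m+u+p$. The right side of (6), less $(m+u/2)\ln\lambda$, therefore tends to $\Gamma(m,u)$. By Lemma 1 and (4),

$$\mathbb EF(d,a)=b|a|+(\Gamma(m,u)+o(1))n.$$

This also holds if the type tends to $(0,0)$, since then $\mathbb EF(w,a)=o(n)$ by (3). By compactness and the continuity of $\Gamma$, the error is uniform over all types.

Now fix $\lambda\ge1$ with $10\lambda^{-1/4}\le\varepsilon/4$. By (4), replacing $F(d,\cdot)$ by $\bar F$ changes its expectation, and w.h.p. its scenario average, by at most $\varepsilon n/4$ for every balanced $a$. Lemma 2 with $\varepsilon/4$ gives the first claim. There are at most $9^n$ vectors $a$, so the second claim follows when $\alpha r_0>\ln9$. $\square$

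### 2.2. The first stage

For $0<t<1$, put $\tau=-\ln(1-t)$ and

$$W(t)=2\operatorname{Ein}(\tau)-t+t\ln(t/\tau^2).$$

Then $W'(t)=\ln(t/\tau^2)$ decreases strictly from $+\infty$ to $-\infty$. The function extends continuously with $W(0)=0$ and $W(1)=C$. Let $W_n(k)$ be the largest $\xi^0$-weight of a matching with exactly $k$ edges. As the value of a network flow problem, it is concave in $k$.

**Lemma 5.** *For each $\varepsilon>0$, w.h.p. $W_n(k)\le(W(k/n)+\varepsilon)n$ for all $k$. For fixed $t\in(0,1)$, $W_n(\lfloor tn\rfloor)/n\to W(t)$ in probability.*

**Proof.** Given $t$, take $\lambda=\tau^2/t$, so that $W'(t)=-\ln\lambda$. For $(m,u)=(1,0)$, the fixed point in Lemma 3 is $A=B=\tau$. Lemmas 2 and 3 give

$$\frac1n\max_k\{W_n(k)+k\ln\lambda\}=\frac{F(w^0,\mathbf 1)}n\to2\operatorname{Ein}(\tau)-t=W(t)+t\ln\lambda\tag{11}$$

in probability. Thus, up to $o(1)$, the points $(k/n,W_n(k)/n)$ lie below the tangent of $W$ at $t$. The minimum of finitely many tangents approximates $W$ uniformly on $[0,1]$, which proves the first claim.

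By that claim and strict concavity, the maximizer $k$ in (11) satisfies $k/n\to t$. Hence $W_n(k)/n\to W(t)$. Apply this at $t-\eta$ and $t+\eta$. By concavity of $W_n$, w.h.p.

$$W_n(\lfloor tn\rfloor)/n\ge\tfrac12\big(W(t-\eta)+W(t+\eta)\big)-o(1).$$

Letting $\eta\to0$ proves the second claim. $\square$

## 3. A partially myopic algorithm

**Definition 2.** A *$t$-myopic solution* is a matching of largest first-stage weight among those with exactly $\lfloor tn\rfloor$ edges.

The best first-stage edges are worth taking, but each one leaves fewer choices for the second stage. The algorithm balances these effects through $t$, much as the threshold rules of Flaxman et al. (2006) do. Like the myopic algorithm, it solves $r+1$ deterministic matching problems.

**Algorithm 1**

> INPUT: An instance of (1) on $K_{n,n}$ and a number $t\in(0,1)$.
> Compute a $t$-myopic solution $x$.
> For each scenario $s$, compute a matching $y^s$ of largest $d^s$-weight on the vertices that $x$ leaves uncovered.
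> OUTPUT: $(x,y^1,\ldots,y^r)$ and its value $z_t=z(x)$.

Define

$$h(t)=W(t)+\Gamma(1-t,0)-C,\qquad H(\Delta)=\max_{0\le t\le1}\{h(t)+\Delta t\},\qquad\kappa(\Delta)=H(\Delta)-\Delta^+.$$

**Theorem 1.** *Fix $\varepsilon>0$ and $t\in(0,1)$. For any $r\ge1$, w.h.p.*

$$|\hat z-(b+C+\Delta^+)n|\le\varepsilon n,\qquad|z_t-(b+C+h(t)+\Delta t)n|\le\varepsilon n.$$

*There is $r_0=r_0(\varepsilon)$ such that, if $r\ge r_0$, then w.h.p. also*

$$|z^*-(b+C+H(\Delta))n|\le\varepsilon n.$$

**Proof.** By Lemma 4, acting only in the second stage yields $(b+C+o(1))n$. The proof of that lemma applies equally to the single matrix $c$, with $b+\Delta$ in place of $b$. Acting only in the first stage therefore yields $(b+\Delta+C+o(1))n$. This gives the estimate for $\hat z$.

A $t$-myopic solution with $k$ edges has weight $(b+\Delta)k+W_n(k)$. It leaves a vector of type $(1-k/n,0)$ that is independent of the scenarios. Lemmas 4 and 5 give the estimate for $z_t$. Since $h$ is continuous, they also give the lower bound on $z^*$.

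Finally, let $r\ge r_0$. By the simultaneous parts of Lemmas 4 and 5, w.h.p. every matching $x$, with any number $k$ of edges, satisfies

$$z(x)\le(b+\Delta)k+W(k/n)n+b(n-k)+\Gamma(1-k/n,0)n+\varepsilon n.$$

The right side is at most $(b+C+H(\Delta)+\varepsilon)n$. $\square$

**Corollary 1.** *If $r\to\infty$, then in probability*

$$2\ln n\,\Big(1-\frac{\hat z}{z^*}\Big)\to\kappa(\Delta).$$

*For any $r\ge1$, the left side is w.h.p. at least $\kappa(\Delta)-o(1)$. The function $\kappa$ has its unique maximum at $\Delta=0$. It is positive if and only if $\Delta<\Delta^*$, where*

$$\Delta^*=\max_{0\le t<1}\frac{h(t)}{1-t}\in(0,\infty).$$

**Proof.** The first two statements follow from Theorem 1, $z^*\ge z_t$ and $b\sim2\ln n$. For the others, note that $h(0)=h(1)=0$ and

$$h'(t)=\ln\frac{e^\tau-1}{\tau^2}-2\gamma.\tag{12}$$

This tends to $+\infty$ at both ends of $(0,1)$. Hence $h$ is positive near $0$ and negative near $1$, so $0<\Delta^*<\infty$. The infinite slope at $0$ also gives $\kappa(\Delta)>0$ for $\Delta\le0$. For $\Delta\ge0$, we have $\kappa(\Delta)=\max_t\{h(t)-\Delta(1-t)\}$, which is positive exactly when $\Delta<\Delta^*$.

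Whenever $\kappa(\Delta)>0$, every maximizer $t$ lies in $(0,1)$. For $\Delta\ne0$ we then have $\Delta t-\Delta^+<0$, so $\kappa(\Delta)<\kappa(0)$. $\square$

### 3.1. Example: identically distributed stages

Let $\Delta=0$. The function $(e^\tau-1)/\tau^2$ is strictly convex. By (12), the maximum of $h$ therefore occurs at the smaller positive root $\tau^*$ of

$$e^\tau-1=e^{2\gamma}\tau^2.$$

Since $h(t)=th'(t)+2\operatorname{Ein}(\tau)-\tau$, we obtain

$$\kappa(0)=2\operatorname{Ein}(\tau^*)-\tau^*.$$

Numerically, $\tau^*\approx0.384$, $t^*=1-e^{-\tau^*}\approx0.319$ and $\kappa(0)\approx0.316$. With many scenarios, Algorithm 1 should thus match about $32\%$ of the vertices in the first stage. No algorithm gains more over the myopic one, to leading order. This gain disappears when $\Delta$ reaches $\Delta^*\approx0.56$.

For $n=500$, $\mu=10$ and $\sigma=15$, dropping the error terms in Theorem 1 gives a ratio of about $0.97$. Kong and Schaefer reported $0.954$ for these parameters, with ten scenarios and with an upper bound in place of $z^*$.

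## 4. The complexity of the L-shaped method

We first exhibit a fractional point that is better than every matching.

**Theorem 2.** *Fix $\Delta<\Delta^*$. There are $\varepsilon>0$, $r_0$ and $0<t^-<t^+<1$, depending only on $\Delta$, with the following property. Let $x^\circ$ be the midpoint of the $t^-$-myopic and $t^+$-myopic solutions. If $r\ge r_0$, then w.h.p.*

$$z_{LP}\ge z(x^\circ)\ge z^*+3\varepsilon n.$$

*In particular, $z_{LP}/z^*\ge1+\varepsilon/\ln n$ w.h.p.*

**Proof.** Let $t\in(0,1)$ maximize $h(t)+\Delta t$, and put $t^\pm=t\pm\eta$ for a small $\eta>0$. The corresponding matchings $M^-$ and $M^+$ are almost surely unique.

No nonempty union of components of their symmetric difference contains equally many edges from each. Otherwise, exchanging those edges would give two different matchings with the same sizes and the same total weight. Hence the symmetric difference consists of exactly $N=|M^+|-|M^-|$ vertex-disjoint $M^-$-augmenting paths. Each has one end in $L$ and one in $R$, so the type of $a(x^\circ)$ tends to $(1-t-\eta,2\eta)$.

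By Lemmas 4 and 5, $z(x^\circ)=(b+C+H(\Delta)+g(\eta)+o(1))n$, where

$$g(\eta)=\Big[\frac{W(t-\eta)+W(t+\eta)}2-W(t)\Big]+\Big[\Gamma(1-t-\eta,2\eta)-\Gamma(1-t,0)\Big].$$

The first bracket is $O(\eta^2)$, since $W$ is smooth at $t$. For the second, put $m=1-t-\eta$, $u=2\eta$ and $q=p/m$. By (9),

$$u=\frac{mq^2}{1-q},\qquad m+u+p=\frac m{1-q},\qquad m+\frac u2=\frac{m(1-q+q^2/2)}{1-q}.$$

The second bracket therefore equals

$$-\Big(m+\frac u2\Big)\ln\Big(1-q+\frac{q^2}2\Big)-mq=m\Big(\frac{q^3}3+O(q^4)\Big).$$

Since $q=\sqrt{u/m}+O(u)$,

$$g(\eta)=\frac{(2\eta)^{3/2}}{3\sqrt{1-t}}+O(\eta^2).$$

Fix $\eta$ with $g(\eta)>0$, set $\varepsilon=g(\eta)/5$, and apply Theorem 1. The last statement uses $z^*\sim2n\ln n$. $\square$

An integrality gap alone does not make the L-shaped method slow, because its master problem is solved over the integers. We will use the fact that $x^\circ$ is the center of a cube whose $2^N$ vertices are all matchings.

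**Definition 3.** A *cut for scenario $s$* is an affine function $\ell$ with $\ell(x)\ge Q_s(x)$ for every matching $x$. Given $K$ cuts $\ell_{s,1},\ldots,\ell_{s,K}$ for each scenario, the *master value* is

$$\max\Big\{cx+\frac1r\sum_s\min_j\ell_{s,j}(x)\ \Big|\ x\text{ a matching}\Big\}.$$

This is the multicut master of Birge and Louveaux (1988). Aggregating the cuts over scenarios, as the single-cut method does, can only increase its value. The definition allows Benders cuts generated at any points from any dual solutions. It also allows Lagrangian and no-good cuts for individual scenarios.

**Theorem 3.** *Fix $\Delta<\Delta^*$. There are $\varepsilon,\alpha>0$ and $r_0$, depending only on $\Delta$, such that if $r\ge r_0$, then w.h.p. the following hold for all $K\le e^{\alpha n}$.*

1. *Every choice of $K$ cuts per scenario has master value at least $z^*+\varepsilon n$.*
2. *If $K$ convex subsets of $\mathcal X$ together contain all matchings, then one of them contains a point $x$ with $z(x)\ge z^*+\varepsilon n$.*

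The entropy estimate below is standard; see Impagliazzo et al. (2014).

**Proof.** Take $\varepsilon$, $r_0$ and the $N$ augmenting paths from Theorem 2. For $\omega\in\{0,1\}^N$, let $x(\omega)$ be the matching obtained from $M^-$ by augmenting along the paths $i$ with $\omega_i=1$. Extend this map affinely to $[0,1]^N$. The center is mapped to $x^\circ$.

Fix $\lambda\ge1$ with $10\lambda^{-1/4}\le\varepsilon$. On each side, the variables $Y_v^s$ are independent, and they have bounded fourth moments by (3). By (4) and Chebyshev's inequality, there is a constant $D=D(\lambda)$ such that w.h.p.

$$\frac1r\sum_s\rho_s\le\varepsilon n,\qquad\frac1r\sum_s\|Y^s\|_2^2\le Dn.\tag{13}$$

Fix an instance satisfying (13) and Theorem 2, and put $\alpha=\varepsilon^2/D$. From here on, expectations refer to a uniformly random $\omega\in\{0,1\}^N$.

Let $J$ be any function of $\omega$ with at most $K$ values, and let $\bar\omega=\mathbb E[\omega\mid J]$. A bit with mean $\theta$ has entropy at most $\ln2-2(\theta-\frac12)^2$. By subadditivity of entropy,

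$$N\ln2-\ln K\le\operatorname{Ent}(\omega\mid J)\le N\ln2-2\,\mathbb E\sum_i\big(\bar\omega_i-\tfrac12\big)^2.$$

Each path changes the capacities only at its two ends. Hence

$$\mathbb E\,\|a(x(\bar\omega))-a(x^\circ)\|_2^2\le\ln K.$$

For any capacities $a$ and $a'$, removing the excess flow at each vertex shows that

$$F(w,a')\ge F(w,a)-\sum_vY_v|a_v-a'_v|.$$

The other term of $\bar F$ is linear in $a$, and $\mathbb Ex(\bar\omega)=x^\circ$. Lemma 1 and the Cauchy–Schwarz inequality now give, for each scenario,

$$\mathbb E\,Q_s(x(\bar\omega))\ge Q_s(x^\circ)-\rho_s-\|Y^s\|_2\sqrt{\ln K}.$$

We may use a different function $J_s$ in each scenario, with conditional mean $\bar\omega^s$. Averaging over $s$ and using (13), we find

$$cx^\circ+\frac1r\sum_s\mathbb E\,Q_s(x(\bar\omega^s))\ge z(x^\circ)-\varepsilon n-\sqrt{Dn\ln K}\ge z^*+\varepsilon n.\tag{14}$$

For part 1, note that the feasible pairs $(x,y^s)$ of the LP-relaxation for one scenario form the matching polytope of a bipartite multigraph. This polytope is integral, so every cut for scenario $s$ is at least $Q_s$ on all of $\mathcal X$. Let $J_s(\omega)$ be the index of a smallest cut at $x(\omega)$. Since the cuts are affine,

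$$\mathbb E\min_j\ell_{s,j}(x(\omega))=\mathbb E\,\ell_{s,J_s}(x(\bar\omega^s))\ge\mathbb E\,Q_s(x(\bar\omega^s)).$$

By (14), the master objective has mean at least $z^*+\varepsilon n$ over the matchings $x(\omega)$. Its maximum is at least as large.

For part 2, let $J(\omega)$ be the index of a set containing $x(\omega)$, and take $J_s=J$ for all $s$. By convexity, $x(\bar\omega)$ lies in set $J$. By (14), $\mathbb E\,z(x(\bar\omega))\ge z^*+\varepsilon n$. $\square$

**Corollary 2.** *Under the assumptions of Theorem 3, w.h.p. the single-cut and multicut L-shaped methods with an integer master take $2^{\Theta(n)}$ iterations. Every LP-based branch-and-bound tree that proves optimality by linear disjunctions on the first-stage variables has $2^{\Omega(n)}$ leaves. Both lower bounds persist if a relative gap of $\varepsilon/(3\ln n)$ is accepted.*

**Proof.** An iteration generates at most one cut per scenario, so part 1 applies to the L-shaped method. The leaves of a tree are convex sets covering all matchings, so part 2 applies to branch-and-bound. Since $z^*\sim2n\ln n$, the stated tolerance is less than $\varepsilon n$ in absolute terms.

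For the upper bound, an L-shaped cut depends on $x$ only through $a(x)$ and is exact at the point where it is generated. The method therefore stops when a vector $a(x)$ recurs. There are at most $4^n$ such vectors. $\square$

## 5. Conclusions

On complete bipartite graphs with identically distributed normal weights and many scenarios, the myopic algorithm loses a fraction of about $0.158/\ln n$ of the optimum. Committing to a suitable partial matching recovers this loss to leading order. The same instances force exponentially many L-shaped iterations, although their relative integrality gap tends to zero.

These results concern the random model and do not bear on the worst-case ratio. The gain of Algorithm 1 holds for every $r$, but its optimality to leading order and the results of Section 4 require $r\ge r_0$. We have not estimated $r_0$, so we do not claim those results for the values $r=10$ and $r=100$ used by Kong and Schaefer. It remains open whether two scenarios suffice, and whether branching on second-stage variables can avoid the exponential bound.
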